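# Spectral Sharpness from Stale Gradients: Polylogarithmic Query Complexity and Tight Rates under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware variants of Muon target the worst-case loss over an operator-norm ball. Their existing stationarity guarantees do not say whether a sharp direction is ever found. Finding one is an instance of the noncommutative Grothendieck problem, whose known constant-factor algorithms read the whole Hessian and solve a semidefinite program.

We determine, up to logarithmic factors, how many gradients this task requires. For an $m\times n$ parameter with $m\le n$, a preconditioned stale-gradient iteration solves the noncommutative Grothendieck relaxation to any fixed relative accuracy from polylogarithmically many Hessian-vector products. When the Hessian is positive semidefinite, rounding gives a perturbation that attains a fraction $1/(2\sqrt2)-\varepsilon$ of the spectral sharpness $S$. Under gradient noise with $p$-th moment $\sigma^p$ and queries within a small radius $h$, the sample complexity is $\widetilde\Theta\big(1+(\sigma m\sqrt n/(hS))^{p/(p-1)}\big)$. For convex losses, we obtain an optimizer that uses $1+o(1)$ gradients per step and minimizes the excess worst-case loss at radius $\rho$ within a factor $4$, up to $\mathcal O(\rho^3)$.

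## 1 Introduction

Let $f(W)=\mathbb E_\xi f(W;\xi)$ be a training loss with a matrix parameter $W\in\mathbb R^{m\times n}$. Sharpness-aware minimization (SAM) [1] replaces $f$ by its largest value in a neighbourhood. Since Muon [2] takes its steps in the operator norm, Zhong et al. [3] proposed to pair it with the objective

$$F_\rho(W):=\max_{\|E\|_{\rm op}\le1}f(W+\rho E).$$

At a local minimum with Hessian $H$, the leading term of $F_\rho-f$ is $\rho^2S/2$, where $S=\max_{\|E\|_{\rm op}\le1}\langle E,HE\rangle$ is the *spectral sharpness*. The same quantity tracks the edge of stability of spectral descent, where it is currently estimated by a heuristic with random restarts [4].

Geetika et al. [5] introduced SOMA, which orthogonalizes a residual of the previous perturbed gradient and so needs one gradient per step. They prove convergence under heavy-tailed noise up to a floor that depends on $\rho$. Their proof treats the perturbation as a bounded error, and its direction plays no role. In their synthetic experiments, a random spectral perturbation reaches about the same validation accuracy as SOMA.

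Three questions follow. First, can stale gradients find a direction whose curvature is comparable to $S$, without learning the Hessian? Second, how many samples does this take under heavy-tailed noise, and when is a random direction as good as any other? Third, can a method with about one gradient per step provably make $F_\rho$ small?

We answer these questions as follows.

- Theorem 1 matches the approximation ratio of Naor, Regev and Vidick [6] using polylogarithmically many Hessian-vector products, in place of the $mn$ needed to read $H$. It allows indefinite Hessians and adversarial errors in the products.
- Theorems 2 and 3 give upper and lower bounds on the number of stochastic gradients. They match up to logarithmic factors for every $p\in(1,2]$ and every shape $m\times n$.
- Theorem 4 gives a dimension-independent approximation factor for $F_\rho$ on convex losses.

## 2 Related Work

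**Sharpness-aware optimization.** In Euclidean geometry, Wen et al. [7] identify the sharpness that SAM reduces near a manifold of minimizers, and Ahn et al. [8] bound the cost of reducing the Hessian trace. Perturbations built from past gradients or momentum appear in [5, 9, 10]. These works do not compare the perturbation with the worst case in the operator-norm ball.

**The noncommutative Grothendieck problem.** Building on Haagerup's inequality [11], Naor et al. [6] round a semidefinite relaxation with ratio $1/(2\sqrt2)$ over the reals and $1/2$ over the complex numbers. We use their rounding. Exceeding $1/2$ is NP-hard, even for real positive semidefinite forms [12]. Lee and Padmanabhan [13] give a fast solver for diagonal constraints, with an additive error guarantee. Our constraints are two matrix inequalities and our error is relative.

Our outer loop is the matrix multiplicative weights method [14]. Reducing a trace-power potential by reweighting follows width-independent solvers [15] and fast robust PCA [16]. Averaging second derivatives over a complex phase is in the spirit of [11]. The new ingredients are the weight update in (2), its one-sample guarantee (Lemma 2), and the treatment of oracle errors in Lemma 4.

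**Heavy-tailed noise.** Zhang and Lin [17] study the complexity of finding stationary points in Muon's geometry, and Hardt and Price [18] analyze the noisy power method in Euclidean geometry. We use median-of-means estimation [19] and the Bernoulli masking of [20]. Our training step is dual averaging with a smoothed nuclear norm, as in [21].

## 3 Problem Formulation

**Notation and setup.** We assume $m\le n$ and write $\langle X,Y\rangle=\operatorname{tr}X^*Y$ and $|M|=(M^*M)^{1/2}$. The polar factor of $M$ is $\operatorname{Ortho}(M)$. A *contraction* is a matrix of operator norm at most $1$. For a linear map on matrices, $\|\cdot\|$ and $\preceq$ refer to the Frobenius inner product. A *standard Gaussian* matrix has independent circular complex entries of variance $1$. Constants in $\mathcal O(\cdot)$ are absolute. Several layers are covered by placing them on the diagonal of one matrix.

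**Spectral sharpness and its relaxation.** Let $H=\nabla^2f(W)$, extended complex-linearly. With maxima over real contractions, put

$$S:=\max_E\langle E,HE\rangle,\qquad S^-:=\max_E\,-\langle E,HE\rangle .$$

Thus $S^-=0$ when $H\succeq0$. A random complex matrix $X$ is *admissible* if $\mathbb EXX^*\preceq I$ and $\mathbb EX^*X\preceq I$. The relaxation of [6] is

$$R:=\sup\{\operatorname{Re}\mathbb E\langle X',HX\rangle:\ X,X'\text{ admissible}\}\ \ge\ \max\{S,S^-\}.$$

We call $\operatorname{Re}\mathbb E\langle X',HX\rangle$ the *value* of the pair.

**Weights.** For $A,B\succ0$, the *weight* $D=A\oplus B$ is the map $X\mapsto AX+XB$. Define

$$w(D):=\operatorname{tr}A+\operatorname{tr}B,\qquad \|X\|_D^2:=\frac{\langle X,DX\rangle}{w(D)},\qquad K_D:=D^{-1/2}HD^{-1/2}.$$

Admissible matrices satisfy $\mathbb E\|X\|_D^2\le1$, so Cauchy–Schwarz gives

$$|\langle X',HX\rangle|\le w(D)\|K_D\|\,\|X'\|_D\|X\|_D,\qquad R\le w(D)\|K_D\|.\tag{1}$$

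**Stale perturbations.** Freeze $W$ at the minimizer of a quadratic and use exact gradients. SOMA then iterates $E\leftarrow\operatorname{Ortho}(HE-V)$, where $V$ is a combination of earlier products. This nonlinear power method can miss almost all of the sharpness.

For example, on $2\times2$ matrices let $H$ be the identity on the span of the rotations, and a small multiple $\gamma$ of the identity on the span of the reflections. Then $S=2$. An iteration started at a reflection stays in the second plane, so it never sees curvature above $2\gamma$.

**Summary and motivation.** For invertible $C$ we have $\operatorname{Ortho}(C)=2(|C^*|\oplus|C|)^{-1}C$. SOMA is therefore a power method whose weight is replaced at every step. We instead hold the weight fixed for many steps and update it by averaging. The iteration is then linear between updates and detects the large eigenvalues of $K_D$. It remains to make the corresponding directions small in operator norm.

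## 4 Algorithm

**Soft clipping.** For a weight $D=A\oplus B$, define

$$M(X):=\begin{pmatrix}A&DX\\0&B\end{pmatrix},\quad \operatorname{clip}_D(X):=\operatorname{Ortho}(M(X))_{12},\quad \Delta_D(X):=|M(X)^*|_{11}\oplus|M(X)|_{22},\tag{2}$$

where subscripts denote blocks. For scalars, $\operatorname{clip}_D(x)=x/\sqrt{1+|x|^2}$. The weight $\Delta_D(X)$ increases $D$ in the directions where $X$ is large.

**Parameters.** Fix an accuracy $\varepsilon$ below a small absolute constant, a bound $L\ge\|H\|$, and a resolution $0<s\le L$. Set

$$\ell=\Big\lceil\log\frac{nL}{\varepsilon s}\Big\rceil,\quad q=\Big\lceil\frac{2\ell}\varepsilon\Big\rceil,\quad Q=q\ell,\quad\alpha=\frac1{2Q},\quad\kappa=\varepsilon^2,\quad\lambda_k=\frac{2Lm}{\varepsilon}(1-\alpha\kappa)^{k-1}.$$

Let $N$ be the first index with $\lambda_N\le s/2$. Then $N\le2+2\ell/(\alpha\kappa)$ and $\lambda_N\ge s/4$. Finally, set

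$$t_0^2=\frac{\varepsilon^2}{N\ell},\qquad\eta=\frac{\varepsilon t_0^2}4,\qquad J=\Big\lceil\frac{\ell}{\varepsilon\eta}\Big\rceil .$$

We write $\widehat H(X)$ for an estimate of $HX$.

> **Algorithm 1: Probe$(\bar D)$.** The input is a weight with $w(\bar D)=1$ and $\bar D\succeq(\varepsilon/m)I$.
>
> Set $D_1=\lambda_1\bar D$. For $k=1,\dots,N$, with $D=D_k$:
>
> 1. Using fresh standard Gaussians $g_j$, set $u_0=g_0$ and
> $$u_j=D^{-1/2}\widehat H(D^{-1/2}u_{j-1})+\mathbf 1\{j\le Q-q\}\,g_j,\qquad j=1,\dots,Q+1.$$
> 2. Set $(\widehat X,\widehat X')=\sqrt{w(D)/n}\,\big(D^{-1/2}u_Q,\ D^{-1/2}u_{Q+1}\big)$.
> 3. Set $Z=\operatorname{clip}_D(t_0\widehat X)/t_0$ and $Z'=\operatorname{clip}_D(t_0\widehat X')/t_0$. Record the pair $(Z/\nu(Z),Z'/\nu(Z'))$, where $\nu(Z)=\max\{\langle Z,\bar DZ\rangle^{1/2},1/2\}$.
> 4. Draw $t\ge0$ with $t^2$ uniform on $[0,t_0^2]$. Set $D_{k+1}=(1-\alpha)D+\alpha(1-\kappa)\Delta_D(t\widehat X)$.

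Every recorded matrix $Y$ satisfies

$$\|Y\|_{\rm op}\le2/t_0,\qquad\langle Y,\bar DY\rangle\le1.\tag{3}$$

The Gaussians injected in Step 1 hide the errors of $\widehat H$. The last steps inject nothing and suppress the small eigenvalues of $K_D$.

> **Algorithm 2: Sharp perturbation.**
>
> 1. For $i=1,\dots,J$:
>    - Let $\Omega_i\propto\exp(\eta\sum_{j<i}P_j)$ have size $m+n$ and trace $1$. Set $\bar D=\big((1-\varepsilon)(\Omega_i)_{11}+\frac\varepsilon mI\big)\oplus(1-\varepsilon)(\Omega_i)_{22}$.
>    - Run Probe$(\bar D)$ a total of $\lceil\log_2(J/\varepsilon)\rceil$ times. Let $(Z_i,Z_i')$ be the recorded pair with the largest $\operatorname{Re}\langle Z',\widehat H(Z)\rangle$.
>    - Set $P_i=\frac12\operatorname{diag}(Z_iZ_i^*+Z_i'Z_i'^*,\ Z_i^*Z_i+Z_i'^*Z_i')$.
> 2. Let $(X,X')$ be uniform on the $2J$ pairs $(Z_i,Z_i')$ and $(Z_i',Z_i)$, divided by $\max\{1,\|J^{-1}\sum_iP_i\|_{\rm op}\}^{1/2}$.
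> 3. Round this distribution to real contractions $E_1,E_2$ by Lemma 6. Return $E=(E_1+E_2)/2$.

## 5 Convergence Analysis

Throughout, $\Lambda=(\ell/\varepsilon)^C$ for a sufficiently large absolute constant $C$, which may differ between theorems.

**Definition 1 ($\delta$-oracle).** A $\delta$-oracle answers each query $X$ with a matrix satisfying $\|\widehat H(X)-HX\|_F\le\delta\|X\|_{\rm op}$. Its error may depend arbitrarily on the past.

**Theorem 1 (Spectral sharpness from few products).** *Let $H$ be any symmetric operator on $\mathbb R^{m\times n}$ with $\|H\|\le L$ and $R\ge s$. Suppose $\delta\le s/(\Lambda m\sqrt n)$. Algorithm 2 makes $\mathcal O((\ell/\varepsilon)^{11})$ calls to a $\delta$-oracle. The pair $(X,X')$ is admissible, and with probability at least $1-\varepsilon$ its value is at least $(1-\mathcal O(\varepsilon))R$. The output $E$ is a real contraction with*

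$$\mathbb E\langle E,HE\rangle\ge\Big(\frac1{2\sqrt2}-\mathcal O(\varepsilon)\Big)R-S^-.$$

**Remark 1.** When $H\succeq0$, the output captures a fraction $1/(2\sqrt2)-\mathcal O(\varepsilon)$ of $S$. By [12], some constant loss is unavoidable in polynomial time unless P = NP. For indefinite $H$, a purely multiplicative constant is quasi-NP-hard to achieve [22], which accounts for the additive term.

For stochastic gradients we use the assumptions of [5], with Hölder exponent $1$.

**Assumption 1 (Smoothness).** $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op}$. In particular, $\|H\|\le L$.

**Assumption 2 (Bounded $p$-th central moment).** Stochastic gradients are unbiased, and $\mathbb E\|\nabla f(W;\xi)-\nabla f(W)\|_F^p\le\sigma^p$ for some $p\in(1,2]$. We write $p'=p/(p-1)$.

**Assumption 3 (Lipschitz Hessian).** $|\langle E,(\nabla^2f(X)-\nabla^2f(Y))E\rangle|\le L_H\|X-Y\|_{\rm op}$ for every real contraction $E$.

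**Theorem 2 (Upper bound under heavy-tailed noise).** *Let Assumptions 1–3 hold, fix $W$, and let $h>0$ satisfy $L_Hh\le s/(\Lambda m\sqrt n)$. Algorithm 2 can be run with at most*

$$\Lambda\bigg(1+\Big(\frac{\Lambda\,\sigma m\sqrt n}{hs}\Big)^{p'}\bigg)$$

*stochastic gradients, all taken within operator distance $h$ of $W$, so that*

$$\mathbb E\langle E,HE\rangle\ge\Big(\frac1{2\sqrt2}-\mathcal O(\varepsilon)\Big)S-S^--s.$$

**Theorem 3 (Matching lower bound).** *Fix $S,\sigma,h>0$. Consider any randomized algorithm that adaptively requests $N_{\rm g}$ stochastic gradients within operator distance $h$ of $0$ and returns a real contraction $E$. There are a convex quadratic of spectral sharpness $S$ and a gradient oracle, satisfying Assumptions 1–3 with $L=S$ and $L_H=0$, for which*

$$\mathbb E\langle E,HE\rangle\le S\bigg(\frac1{mn}+N_{\rm g}\Big(\frac{\sqrt{12p'}\,hS}{\sigma m\sqrt n}\Big)^{p'}\bigg).$$

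**Remark 2.** These bounds have three consequences.

1. Take $s=\varepsilon S$, $H\succeq0$ and $mn\ge6$. For fixed $p$, attaining curvature $S/3$ takes $\widetilde\Theta\big(1+(\sigma m\sqrt n/(hS))^{p'}\big)$ samples in the worst case. This holds at every radius allowed by Theorem 2, and at all radii for quadratics.
2. Noise enters the leading term of the stationarity bound of [5] through $\sigma\sqrt m$. For finding a sharp direction, the effective noise is larger by a factor $\sqrt{mn}$.
3. On the instances of Theorem 3, a uniformly random matrix with orthonormal rows has expected curvature $S/(mn)$. When the second term in the bound is smaller than the first, no rule beats this by more than a factor $2$. This is consistent with the ablation in [5], although a worst-case bound does not identify the cause of that observation.

### 5.1 Minimizing the Worst-Case Loss

Fix a horizon $T$ and a search radius $r_0$. Put $\bar G=\sigma+\|\nabla f(W_0)\|_F+L(r_0+\rho)$ and $\mu=\bar GT^{1/p}/\sqrt m$. Starting from $M_0=0$, iterate

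$$W_t=W_0-r_0(M_{t-1}M_{t-1}^\top+\mu^2I)^{-1/2}M_{t-1},\qquad M_t=M_{t-1}+\nabla f(W_t\pm\rho E_t;\xi_t),\tag{4}$$

with independent uniform signs. The direction $E_t$ is recomputed at $W_t$ every $\lceil T^{1/(2p)}\rceil$ steps, starting at $t=1$, and is reused in between. Each computation uses Theorem 2, with a constant $\varepsilon$ for which the ratio is at least $1/3$. Its cost does not depend on $T$, so the run uses $(1+o(1))T$ gradients as $T\to\infty$.

**Theorem 4 (A factor-4 guarantee).** *Let $f$ be convex with $f^*=\inf f>-\infty$, and let Assumptions 1–3 hold. For every $W^\circ$ with $\|W^\circ-W_0\|_{\rm op}\le r_0$, the average $\overline W$ of $W_1,\dots,W_T$ satisfies*

$$\mathbb EF_\rho(\overline W)-f^*\le4\big(F_\rho(W^\circ)-f^*\big)+L_H\rho^3+2\rho^2s+r_0\sqrt m\Big(\frac{12\bar G}{T^{1/p'}}+\frac{3L_H\rho^2}{T^{1/(2p)}}\Big).$$

**Remark 3.** Taking $W^\circ$ to be the flattest minimizer in the ball gives a main term $2\rho^2S(W^\circ)$, however sharp the other minimizers are.

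**Remark 4.** The perturbation can also be used with Muon on a nonconvex loss. Suppose steps have operator norm at most $\eta_0$ and $E_t$ is recomputed every $\tau$ steps. By Theorem 2 and Assumption 3, its expected curvature at every step is at least $\mathbb E[S(W_t)/3-S^-(W_t)]-s-3L_H\eta_0\tau$.

## 6 Conclusion

Stale gradients can find a constant fraction of the spectral sharpness when the orthogonalization is delayed and averaged. The cost is polylogarithmic with exact gradients, and we have determined it up to logarithms under heavy-tailed noise.

These are complexity results. The logarithmic exponents are large and we report no experiments. Theorem 4 needs convexity and uses the dual-averaging step (4). We do not prove it for the standard Muon update.

# Supplementary Material

## A Analysis of the Weight Update

Fix a weight $D=A\oplus B$ and abbreviate $w=w(D)$, $K=K_D$ and $\Delta=\Delta_D$. The matrix $M(X)$ is always invertible, so $\|M(X)\|_*$ is smooth in $X$. Define the *clipping defect* $\chi\ge0$ by

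$$\chi(X)^2:=\|X\|_D^2-\frac2{t_0^2}\Big(\frac{\|M(t_0X)\|_*}{w}-1\Big).$$

The next proof shows that the right side is nonnegative.

**Lemma 1 (Soft clipping).**

*(i) $\Delta(X)$ is a weight, $\Delta(X)\succeq D$, and $w(\Delta(X))\le(1+2\|X\|_D^2)w$.*

*(ii) $\|\operatorname{clip}_D(t_0X)/t_0-X\|_D\le\chi(X)$, and $\chi$ is $1$-Lipschitz for $\|\cdot\|_D$.*

*Proof.* Write $M=M(X)$, $U=\operatorname{Ortho}(M)$ and $Z=U_{12}$. We have $MM^*\succeq\operatorname{diag}(A^2,0)$ and $M^*M\succeq\operatorname{diag}(0,B^2)$. The square root is operator monotone, so $|M^*|_{11}\succeq A$ and $|M|_{22}\succeq B$.

Since $U$ is unitary, $U_{11}+U_{11}^*\preceq I+U_{11}U_{11}^*=2I-ZZ^*$. Likewise $U_{22}+U_{22}^*\preceq2I-Z^*Z$. Hence

$$c:=\operatorname{Re}\langle U_{11},A\rangle+\operatorname{Re}\langle U_{22},B\rangle\le w-\tfrac12\langle Z,DZ\rangle.$$

From $|M^*|=MU^*$ and $|M|=U^*M$ we get

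$$w(\Delta(X))=c+2\operatorname{Re}\langle Z,DX\rangle\le w+2\langle X,DX\rangle,$$

which proves (i). Similarly,

$$\|M\|_*=c+\operatorname{Re}\langle Z,DX\rangle\le w\big(1+\tfrac12\|X\|_D^2-\tfrac12\|Z-X\|_D^2\big).$$

Applying this at $t_0X$ gives the inequality in (ii).

The gradient of the nuclear norm at $M$ is $U$. So the gradient of $\chi^2$, for the real inner product of $\|\cdot\|_D$, is $2(X-\operatorname{clip}_D(t_0X)/t_0)$. Its norm is at most $2\chi(X)$, which gives the Lipschitz bound. ∎

The next lemma is the key step. A weight built from one Gaussian sample controls an independent sample, with a gain equal to the mean squared defect. The bound does not depend on the dimension.

**Lemma 2 (One sample suffices).** *Let $X,\widetilde X$ be independent centered circular complex Gaussian matrices with the same, arbitrary, covariance. Let $t^2$ be uniform on $[0,t_0^2]$ and independent of both. For every random matrix $Y$ with $\|Y\|_{\rm op}\le\gamma$,*

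$$\mathbb E\big\langle D\widetilde X,\Delta(tX+Y)^{-1}D\widetilde X\big\rangle\le(1+\gamma)^4\,w\ \mathbb E\big[\|X\|_D^2-\chi(X)^2\big].$$

*Proof.* Let $\iota C=\begin{pmatrix}0&C\\0&0\end{pmatrix}$. For invertible $M$ put

$$\mathcal Q_M(G):=\langle G,(|M^*|\oplus|M|)^{-1}G\rangle=\max_V\big\{2\operatorname{Re}\langle V,G\rangle-\operatorname{tr}V^*|M^*|V-\operatorname{tr}V|M|V^*\big\}.$$

**Second derivative of the nuclear norm.** By unitary invariance take $M=\operatorname{diag}(s_i)$. Differentiate the polar decomposition of $M+zG$ at $z=0$, for real $z$. The derivative $\dot U$ is skew-Hermitian and solves $\dot UM+M\dot U=G-G^*$. Therefore

$$\frac{d^2}{dz^2}\|M+zG\|_*\Big|_{z=0}=\operatorname{Re}\langle\dot U,G\rangle=\sum_{i,j}\frac{|G_{ij}-\overline{G_{ji}}|^2}{2(s_i+s_j)}.$$

The mean of this expression over the two directions $G$ and $\mathrm iG$ is $\sum_{i,j}|G_{ij}|^2/(s_i+s_j)=\mathcal Q_M(G)$.

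**Integration by parts.** Let $\psi(t)=\mathbb E\|M(tX)\|_*$. The norm of $M(X)^{-1}$ grows at most linearly in $X$, so Gaussian integration by parts applies. Since $\widetilde X$ and $\mathrm i\widetilde X$ have the same law, it gives

$$\psi'(t)=t\,\mathbb E\,\mathcal Q_{M(tX)}(\iota D\widetilde X)$$

for each fixed $t$. The density of $t$ is $2t/t_0^2$. Averaging over $t$ yields

$$\mathbb E\,\mathcal Q_{M(tX)}(\iota D\widetilde X)=\frac2{t_0^2}(\psi(t_0)-w)=w\,\mathbb E\big[\|X\|_D^2-\chi(X)^2\big].\tag{5}$$

**Effect of $Y$.** Put $M=M(tX)$, $\widehat M=M(tX+Y)$, $\Theta=I+\iota Y$ and $\theta=1+\gamma$. Multiplying out gives $\widehat M=\Theta M\Theta$, and $\|\Theta^{\pm1}\|_{\rm op}\le\theta$. Thus

$$(\Theta^*|M|\Theta)^2\preceq\theta^2\Theta^*M^*M\Theta\preceq\theta^4\widehat M^*\widehat M .$$

Taking square roots gives $\Theta^*|M|\Theta\preceq\theta^2|\widehat M|$. In the same way, $\Theta|M^*|\Theta^*\preceq\theta^2|\widehat M^*|$.

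Given $V_0\in\mathbb C^{m\times n}$, take $V=\Theta^*(\iota V_0)\Theta^*$. Because $\Theta(\iota C)\Theta=\iota C$, we have $\langle V,\iota C\rangle=\langle V_0,C\rangle$. The two inequalities above give

$$\operatorname{tr}V^*|M^*|V+\operatorname{tr}V|M|V^*\le\theta^4\langle V_0,\Delta(tX+Y)V_0\rangle.$$

Maximizing over $V_0$ shows that $\langle C,\Delta(tX+Y)^{-1}C\rangle\le\theta^4\mathcal Q_M(\iota C)$ for every $C$. Now apply (5). ∎

Define the polynomial and the potential

$$\varphi(x):=\sum_{i=q}^Qx^{2i},\qquad\Phi(D):=\frac1n\sum_{i=q}^Q\frac{\operatorname{tr}K_D^{2i}}{2i}.$$

**Lemma 3 (Descent lemma).** *Let $D'$ be a weight and $D^+=(1-\alpha)D+\alpha D'$. Then*

$$\Phi(D^+)\le\Phi(D)+\frac\alpha n\operatorname{tr}\big[\varphi(K)(D^{1/2}D'^{-1}D^{1/2}-I)\big].$$

*If $D^+\succeq(1-\alpha\kappa)D$, then also $\Phi(D^+)\le\Phi(D)/(1-\kappa)$.*

*Proof.* Let $\Gamma=D^{1/2}(D^+)^{-1}D^{1/2}$. The operator $K_{D^+}$ has the same spectrum as $\Gamma^{1/2}K\Gamma^{1/2}$. For even $k$, Hölder's inequality for Schatten norms and then the Lieb–Thirring inequality give

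$$\operatorname{tr}K_{D^+}^k\le\operatorname{tr}(\Gamma^{1/2}|K|\Gamma^{1/2})^k\le\operatorname{tr}K^k\Gamma^k.$$

For $x>0$ and $k\alpha\le1$, Bernoulli's inequality and convexity of $1/x$ give

$$(1-\alpha+\alpha x)^{-k}\le(1-k\alpha+k\alpha x)^{-1}\le1+k\alpha(x^{-1}-1).$$

Apply this to $D^{-1/2}D'D^{-1/2}$ to bound $\Gamma^k$, divide by $nk$, and sum over $k=2q,2q+2,\dots,2Q$. For the second claim, use $\Gamma^k\preceq(1-\alpha\kappa)^{-2Q}I\preceq(1-\kappa)^{-1}I$. ∎

## B Analysis with Inexact Products

We work under the hypotheses of Theorem 1. By Lemma 1(i), every run of Probe satisfies $D_{k+1}\succeq(1-\alpha\kappa)D_k$. Hence, for $k\le N$,

$$D_k\succeq\lambda_k\bar D,\qquad\|D_k^{-1}\|\le\frac m{\varepsilon\lambda_k}\le\frac{4m}{\varepsilon s}.\tag{6}$$

Call $D_k$ *regular* if $\Phi(D_k)\le64\ell$ and $w(D_k)\le(1+\varepsilon)\lambda_k$. Since $Q\le3\ell^2/\varepsilon$ and $\varepsilon$ is small, a regular weight satisfies

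$$\operatorname{tr}K^{2Q}\le128Q\ell n\le e^{2\ell},\qquad\text{so}\qquad\|K\|\le e^{1/q}\le1+\varepsilon.\tag{7}$$

For any weight, summing over the eigenvalues $x$ of $K$ with $|x|\le1-\varepsilon$ gives

$$\frac1n\sum_{|x|\le1-\varepsilon}\varphi(x)\le\frac m\varepsilon(1-\varepsilon)^{2q}\le\varepsilon^2.\tag{8}$$

In particular $\Phi(D_1)\le1$, because $\|K_{D_1}\|\le1/2$.

### B.1 Hiding the Oracle Errors

**Lemma 4.** *Condition on the past at the start of a round with regular weight $D$. On an enlarged probability space there is a circular Gaussian $u$ with covariance $\varphi(K)$ for which the following holds. Put $(X,X')=\sqrt{w/n}\,(D^{-1/2}u,D^{-1/2}Ku)$. On an event $\mathcal C$ of probability at least $1-1/(8N)$,*

$$\|\widehat X-X\|_D\le\varepsilon^3,\qquad\|\widehat X'-X'\|_D\le\varepsilon^3,\qquad\|\widehat X-X\|_{\rm op}\le\varepsilon^2.$$

*Proof.* Let $d=\|D^{-1/2}\|$. Step 1 of Probe reads

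$$u_j=Ku_{j-1}+\zeta_j+\mathbf 1\{j\le Q-q\}g_j,\qquad\|\zeta_j\|_F\le\delta d\,\|D^{-1/2}u_{j-1}\|_{\rm op}.$$

The error $\zeta_j$ is fixed before $g_j$ is drawn. Shifting a standard Gaussian by $\zeta_j$ changes its law by at most $\|\zeta_j\|_F$ in total variation. So for $1\le j\le Q-q$, conditionally on the history including $\zeta_j$, we can construct a standard Gaussian $\tilde g_j$ that equals $\zeta_j+g_j$ except with probability $\|\zeta_j\|_F$.

The conditional law of $\tilde g_j$ does not depend on the history. Hence $g_0,\tilde g_1,\tilde g_2,\dots$ are independent. Define

$$\tilde u_0=g_0,\qquad\tilde u_j=K\tilde u_{j-1}+\mathbf 1\{j\le Q-q\}\tilde g_j.$$

Then $u:=\tilde u_Q$ has covariance $\varphi(K)$.

For $j\le Q$, the covariance of $D^{-1/2}\tilde u_j$ is at most $(Q+1)(d^2I+D^{-1/2}K^{2Q}D^{-1/2})$. The expected norm of a centered Gaussian is monotone in its covariance, and a standard Gaussian has expected operator norm at most $3\sqrt n$. Bounding the second component in Frobenius norm and using (7),

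$$\mathbb E\|D^{-1/2}\tilde u_j\|_{\rm op}\le d\sqrt{Q+1}\,\big(3\sqrt n+\sqrt{128Q\ell n}\big).$$

By Markov's inequality, with probability at least $1-1/(16N)$ all these norms are at most $\Lambda_1d\sqrt n$, where $\Lambda_1=\mathcal O(NQ^2\sqrt\ell)$. Whenever this bound holds at index $j-1$ and $\|u_{j-1}-\tilde u_{j-1}\|_F\le1$, inequality (6) and the hypothesis on $\delta$ give

$$\|\zeta_j\|_F\le\delta d^2(\Lambda_1\sqrt n+1)\le\frac{8\Lambda_1}{\varepsilon\Lambda}\le\frac{\varepsilon^3}{NQ}.$$

Let $\mathcal C$ be the event that all the norm bounds hold and all the couplings succeed. Summing over the first failed coupling shows that $\Pr(\mathcal C^c)\le1/(16N)+\varepsilon^3/N\le1/(8N)$.

On $\mathcal C$ we have $u_j=\tilde u_j$ for $j\le Q-q$. Since $\|K\|^i\le e$ for $i\le q$, induction over the remaining $q+1$ steps gives

$$\|u_j-\tilde u_j\|_F\le\frac{3(q+1)\varepsilon^3}{NQ}\le\varepsilon^3.$$

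The first two claims follow. The third follows from $wd^2/n\le2/\varepsilon$, which holds by regularity and (6). ∎

### B.2 Analysis of Probe

**Lemma 5.** *With probability at least $1/2$, Probe records a pair $(Y,Y')$ with $\operatorname{Re}\langle Y',HY\rangle\ge(1-\mathcal O(\varepsilon))R$.*

*Proof.* In a regular round, take $u,X,X',\mathcal C$ from Lemma 4 and put

$$X''=\sqrt{w/n}\,D^{-1/2}\operatorname{sign}(K)u,$$

with $\operatorname{sign}(0)=1$. Then $X''$ has the same law as $X$, and $\|X''\|_D=\|X\|_D=:x$. Call the round *good* if

$$x^2\ge\tfrac12,\qquad\max\{\chi(X),\ \chi(X''),\ \|X'-X''\|_D\}\le16\varepsilon x.$$

**A good round on $\mathcal C$ records the required pair.** By Lemmas 1(ii) and 4, the matrices in Step 3 satisfy $\|Z-X\|_D=\mathcal O(\varepsilon)x$ and $\|Z'-X''\|_D=\mathcal O(\varepsilon)x$. Since $HX=DX'$, we have $\operatorname{Re}\langle X'',HX\rangle\ge(1-16\varepsilon)wx^2$. Then (1) and (7) give

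$$\operatorname{Re}\langle Z',HZ\rangle\ge(1-\mathcal O(\varepsilon))wx^2\ge(1-\mathcal O(\varepsilon))Rx^2.$$

By (6) and regularity, $\langle Z,\bar DZ\rangle\le(1+\varepsilon)\|Z\|_D^2$, and likewise for $Z'$. As $x\ge1/2$, both $\nu(Z)$ and $\nu(Z')$ are at most $(1+\mathcal O(\varepsilon))x$. This proves the claim.

**A stopping rule.** For the analysis only, stop at the first round $k$ in which one of the following occurs:

- (a) $D_k$ is not regular;
- (b) $D_k$ is regular and $\mathcal C$ fails;
- (c) $D_k$ is regular, $\mathcal C$ holds, and the round is good.

A stop occurs by round $N$, because a regular $D_N$ would give $s\le R\le(1+\varepsilon)^2\lambda_N<s$. Stop (b) has probability at most $1/8$. It remains to bound the probability of each of the two ways in which regularity can fail.

**Bound for the potential.** Condition on reaching a regular round $k$. Write $\Phi_k=\Phi(D_k)$ and

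$$v=\mathbb E\|X\|_D^2=\frac{\operatorname{tr}\varphi(K)}n,\qquad b=\mathbb E\chi(X)^2.$$

Note that $\alpha v\le\Phi_k$. Let $\mathcal I$ indicate that we do not stop in this round. We claim that

$$\mathbb E[\mathcal I\,\Phi_{k+1}]\le\Phi_k+3\alpha\kappa.\tag{9}$$

For an independent copy $\widetilde X$ of $X$ and any weight $D'$,

$$\tfrac1n\operatorname{tr}\big[\varphi(K)D^{1/2}D'^{-1}D^{1/2}\big]=\tfrac1w\,\mathbb E_{\widetilde X}\langle D\widetilde X,D'^{-1}D\widetilde X\rangle.$$

Apply Lemma 3 with $D'=(1-\kappa)\Delta(t\widehat X)$. Then apply Lemma 2 with $Y=t(\widehat X-X)\mathbf 1_{\mathcal C}$ and $\gamma=\varepsilon^3$, which is allowed because $t_0\le\varepsilon$. Since $(1+\varepsilon^3)^4/(1-\kappa)\le1+3\kappa$, we obtain

$$\mathbb E[\mathbf 1_{\mathcal C}\Phi_{k+1}]\le\Phi_k-\alpha v+\alpha(1+3\kappa)(v-b)\le\Phi_k+\alpha(3\kappa v-b).$$

This proves (9) if $v\le1$ or $b\ge3\kappa v$.

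Suppose instead that $v>1$ and $b<3\varepsilon^2v$. By (7) and (8),

$$\mathbb E\|X'-X''\|_D^2=\tfrac1n\operatorname{tr}\big[(|K|-I)^2\varphi(K)\big]\le2\varepsilon^2v.$$

Thus $\chi(X)^2+\chi(X'')^2+\|X'-X''\|_D^2$ has mean at most $8\varepsilon^2v$. It is at most $128\varepsilon^2v$ with probability at least $15/16$. A circular Gaussian satisfies $\mathbb Ex^4\le2v^2$, so the Paley–Zygmund inequality gives $\Pr(x^2\ge v/2)\ge1/8$.

The round is therefore good with probability at least $1/16$, and in that case we stop by (b) or (c). The second part of Lemma 3 now gives $\mathbb E[\mathcal I\,\Phi_{k+1}]\le\frac{15}{16}\Phi_k/(1-\kappa)\le\Phi_k$. This completes the proof of (9).

Summing (9) over the rounds,

$$\mathbb E\big[\Phi_{\rm stop}\,\mathbf 1\{\text{stop (a)}\}\big]\le\Phi_1+3\alpha\kappa N\le8\ell.$$

So the probability of stopping with $\Phi>64\ell$ is at most $1/8$.

**Bound for the total weight.** Lemma 1(i) gives

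$$\frac{w(D_{k+1})}{\lambda_{k+1}}\le\frac{w(D_k)}{\lambda_k}\big(1+2\alpha t_0^2\|\widehat X\|_D^2\big).$$

In a regular round, $\alpha\,\mathbb E[\mathbf 1_{\mathcal C}\|\widehat X\|_D^2]\le\alpha(2v+1)\le129\ell$. Hence the sum of $2\alpha t_0^2\|\widehat X\|_D^2$ over the rounds before the stop has mean at most $258N\ell t_0^2=258\varepsilon^2$. It exceeds $\log(1+\varepsilon)$ with probability $\mathcal O(\varepsilon)\le1/8$. Since $w(D_1)=\lambda_1$, this bounds the probability of stopping with $w(D_k)>(1+\varepsilon)\lambda_k$.

Altogether, stop (c) has probability at least $5/8$. ∎

### B.3 Rounding

The following lemma is due to Naor, Regev and Vidick [6]. We include the argument because we need it for rectangular matrices and without access to $H$. It uses Krivine's theorem ([23]; see also [6, Section 3.1]): for finite families of angles $\theta_a,\theta'_b$, there are random $y_a,y'_b\in[-1,1]$ with $\mathbb Ey_ay'_b=\cos(\theta_a-\theta_b')/\sqrt2$.

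**Lemma 6.** *From a finitely supported admissible pair of value $v$ one can sample, without using $H$, real contractions $E_1,E_2$ with $\mathbb E\langle E_2,HE_1\rangle\ge(v-R/2)/\sqrt2$.*

*Proof.* **Complex contractions.** Let the pair equal $(X_j,X_j')$ with probability $\pi_j$. With independent uniform phases $z_j$, put $Y=\sum_j\sqrt{\pi_j}z_jX_j$ and $Y'=\sum_j\sqrt{\pi_j}z_jX_j'$. This pair has value $v$. Expanding fourth moments gives

$$\mathbb E(YY^*)^2\preceq\sum_{j,k}\pi_j\pi_k\big(X_jX_j^*X_kX_k^*+X_jX_k^*X_kX_j^*\big)\preceq2I.$$

The same bound holds for $Y^*Y$, and for $Y'$.

Let $\tau$ have density $\frac12\operatorname{sech}(\pi\tau/2)$. For $c>0$ we have $\mathbb Ec^{\mathrm i\tau}=2c/(1+c^2)$, which can be written $\mathbb Ec^{\mathrm i\tau}=2c-\mathbb Ec^{2+\mathrm i\tau}$.

Form $V$ from $Y$ by replacing each nonzero singular value $a$ with $(a/\sqrt2)^{\mathrm i\tau}$. Form $\widetilde V$ by replacing it with $a^2(a/\sqrt2)^{\mathrm i\tau}$. Form $V',\widetilde V'$ from $Y'$ in the same way, using $-\tau$. Applying the identity with $c=aa'/2$ to each pair of singular values gives

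$$\mathbb E\langle V',HV\rangle=\mathbb E\langle Y',HY\rangle-\tfrac14\mathbb E\langle\widetilde V',H\widetilde V\rangle.$$

The matrices $\widetilde V/\sqrt2$ and $\widetilde V'/\sqrt2$ are admissible. So the contractions $V,V'$ have value at least $v-R/2$.

**Real contractions.** For a square matrix $P$ of size $m+n$, let $\Pi(P)=(P_{12}+P_{21}^\top)/2$. If $P$ is Hermitian, $\Pi(P)$ is the entrywise real part of $P_{12}$.

The contraction $\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}$ is mapped to $V$ by $\Pi$, and it is the mean of two unitaries. Choose one at random and write its spectral decomposition as $\sum_ae^{\mathrm i\theta_a}P_a$. Independently, obtain $\sum_be^{\mathrm i\theta_b'}P_b'$ from $V'$. Averaging over these choices,

$$\operatorname{Re}\langle V',HV\rangle=\mathbb E\sum_{a,b}\cos(\theta_a-\theta_b')\langle\Pi(P_b'),H\Pi(P_a)\rangle.$$

Take $E_1=\Pi(\sum_ay_aP_a)$ and $E_2=\Pi(\sum_by_b'P_b')$, with $y_a,y_b'$ from Krivine's theorem. ∎

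### B.4 Proof of Theorem 1

By (3), each score in Algorithm 2 has error at most $4\sqrt m\,\delta/t_0^2\le\varepsilon R$. Lemma 5 and a union bound show that, with probability at least $1-\varepsilon$,

$$\operatorname{Re}\langle Z_i',HZ_i\rangle\ge(1-\mathcal O(\varepsilon))R\qquad\text{for all }i\le J.$$

Also by (3), we have $0\preceq\eta P_i\preceq\varepsilon I$ and $\operatorname{tr}\Omega_iP_i\le1/(1-\varepsilon)$. By the Golden–Thompson inequality, step $i$ multiplies $\operatorname{tr}\exp(\eta\sum_jP_j)$ by at most

$$\operatorname{tr}\Omega_ie^{\eta P_i}\le1+\eta\,\frac{1+\varepsilon}{1-\varepsilon}.$$

Therefore

$$\Big\|\frac1J\sum_iP_i\Big\|_{\rm op}\le\frac{1+\varepsilon}{1-\varepsilon}+\frac{\log(2n)}{\eta J}=1+\mathcal O(\varepsilon).$$

The pair in Step 2 is always admissible, by its normalization. Its value is at least $(1-\mathcal O(\varepsilon))R$ on the event above, and at least $-R$ otherwise. Lemma 6 thus gives $\mathbb E\langle E_2,HE_1\rangle\ge(1/(2\sqrt2)-\mathcal O(\varepsilon))R$.

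With the contraction $E^-=(E_1-E_2)/2$, we have

$$\langle E,HE\rangle=\langle E_2,HE_1\rangle+\langle E^-,HE^-\rangle\ge\langle E_2,HE_1\rangle-S^-.$$

Finally, $Q=\mathcal O(\ell^2/\varepsilon)$, $N=\mathcal O(\ell^3/\varepsilon^3)$ and $J=\mathcal O(\ell^5/\varepsilon^7)$. The number of calls is $\mathcal O(J\ell NQ)=\mathcal O((\ell/\varepsilon)^{11})$. ∎

## C Analysis under Heavy-Tailed Gradient Noise

### C.1 Proof of Theorem 2

If $R<s$, the claim follows from $\langle E,HE\rangle\ge-S^-$. Otherwise, let $\delta$ be the largest tolerance allowed by Theorem 1. We simulate a $\delta$-oracle. The entrywise real and imaginary parts of $X/\|X\|_{\rm op}$ are contractions, so it suffices to estimate $HV$ within $\delta/2$ for a real contraction $V$.

Consider the difference quotient

$$\frac{\nabla f(W+hV;\xi)-\nabla f(W-hV;\xi')}{2h}.$$

By polarization, Assumption 3 gives $\|(\nabla^2f(W+zV)-H)V\|_*\le2L_H|z|$. So the quotient has bias at most $L_Hh\le\delta/4$, once $C$ is enlarged. Its $p$-th central moment is at most $(\sigma/h)^p$.

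Average $b_0=1+\lfloor(96\sigma/(h\delta))^{p'}\rfloor$ independent copies. By the von Bahr–Esseen inequality in Hilbert space, the average has $p$-th central moment at most

$$2(\sigma/h)^pb_0^{1-p}\le2(\delta/96)^p.$$

It therefore lies within $\delta/12$ of its mean with probability at least $3/4$.

Form $\mathcal O(\ell)$ such averages and return one that is within $\delta/6$ of more than half of them. If more than half lie within $\delta/12$ of the mean, such an average exists, and every such average is within $\delta/4$ of the mean. By Hoeffding's inequality, this happens in all calls with probability at least $1-\varepsilon$.

Couple the run with one in which every inaccurate answer is replaced by the exact product. Theorem 1 applies to the second run. The runs differ with probability at most $\varepsilon$, and $|\langle E,HE\rangle|\le R$ always, so their expected curvatures differ by at most $2\varepsilon R$. Using $R\ge S$ gives the guarantee. The number of gradients is $\mathcal O((\ell/\varepsilon)^{11}\ell b_0)$, as claimed. ∎

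### C.2 Proof of Theorem 3

**The instance.** Let $U$ be a uniformly random real $m\times n$ matrix with orthonormal rows. Put $V=U/m$ and $f(W)=\frac S2\langle V,W\rangle^2$. Since $\|V\|_*=1$, this function has spectral sharpness $S$ and satisfies Assumptions 1 and 3 with $L=S$ and $L_H=0$.

At $W$, the oracle returns $\nabla f(W)/\pi(W)$ with probability

$$\pi(W)=\min\{1,(2\|\nabla f(W)\|_F/\sigma)^{p'}\},$$

and returns $0$ otherwise. It is unbiased, and it is exact when $\pi\in\{0,1\}$. In the remaining case its $p$-th central moment is at most $2\pi^{1-p}\|\nabla f(W)\|_F^p=2^{1-p}\sigma^p$. So Assumption 2 holds.

**A fixed query.** Write a real standard Gaussian matrix as $G=(GG^\top)^{1/2}U$, where the two factors are independent. By symmetry, $\mathbb E(GG^\top)^{1/2}=\gamma I$ for a scalar $\gamma$. Using $\mathbb E\operatorname{tr}(GG^\top)^2=mn(m+n+1)$ and Hölder's inequality,

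$$m\gamma=\mathbb E\|G\|_*\ge\frac{(mn)^{3/2}}{(mn(m+n+1))^{1/2}}\ge m\sqrt{n/3}.$$

Fix $W$ with $\|W\|_{\rm op}\le h$. Since $\gamma\langle U,W\rangle=\mathbb E[\langle G,W\rangle\mid U]$, Jensen's inequality gives

$$\big(\mathbb E|\langle V,W\rangle|^{p'}\big)^{1/p'}\le\frac{\sqrt{p'}\,\|W\|_F}{m\gamma}\le h\sqrt{\frac{3p'}{mn}}.$$

As $\|\nabla f(W)\|_F=S|\langle V,W\rangle|/\sqrt m$, it follows that

$$\mathbb E\pi(W)\le\bar\pi:=\Big(\frac{\sqrt{12p'}\,hS}{\sigma m\sqrt n}\Big)^{p'}.$$

**Closing argument.** Fix the algorithm's internal randomness and answer all its queries with zero. The resulting queries and output $E^0$ do not depend on $V$. The true run departs from this one with probability at most $N_{\rm g}\bar\pi$. Moreover,

$$\mathbb E\langle V,E^0\rangle^2=\frac{\|E^0\|_F^2}{m^2n}\le\frac1{mn},$$

and every contraction has curvature at most $S$. The stated bound thus holds on average over $V$, and hence for some $V$. ∎

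## D Proof of Theorem 4

Let $\omega=L_H\rho^3/6$ and $\Sigma(W)=\rho^2S(W)/2$. By Assumption 3, the second-order Taylor expansion of $f$ has error at most $\omega$ within operator distance $\rho$.

**Bound for the worst-case loss.** For a real contraction $E$, expanding $f(W-\rho E/3)\ge f^*$ gives

$$\rho\langle\nabla f(W),E\rangle\le3(f(W)-f^*)+\Sigma(W)/3+\omega/9.$$

Substituting this into the expansion of $f(W+\rho E)$ yields

$$F_\rho(W)-f^*\le4\big(f(W)-f^*+\Sigma(W)/3\big)+2\omega.\tag{10}$$

**Bound for the regret.** The function $\Psi(M)=\operatorname{tr}(MM^\top+\mu^2I)^{1/2}=\|[M,\mu I]\|_*$ is convex and at least $\|M\|_*$. Its gradient is a contraction, and (4) reads $W_t=W_0-r_0\nabla\Psi(M_{t-1})$. Concavity of the trace of the square root gives the first entry in the minimum below, and the gradient bound gives the second:

$$\Psi(M+G)-\Psi(M)-\langle\nabla\Psi(M),G\rangle\le\min\Big\{\frac{\|G\|_F^2}{2\mu},\,2\sqrt m\|G\|_F\Big\}\le2\mu^{1-p}m^{1-p/2}\|G\|_F^p.$$

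In particular, $\nabla\Psi$ is $1/\mu$-Lipschitz in Frobenius norm.

Let $G_t=M_t-M_{t-1}$, so that $\mathbb E\|G_t\|_F^p\le\bar G^p$. Using $\langle M_T,W_0-W^\circ\rangle\le r_0\Psi(M_T)$ and telescoping,

$$\mathbb E\sum_{t=1}^T\langle G_t,W_t-W^\circ\rangle\le r_0\big(m\mu+2T\mu^{1-p}m^{1-p/2}\bar G^p\big)=3r_0\sqrt m\,\bar GT^{1/p}.$$

Define $f_t(W)=\frac12[f(W+\rho E_t)+f(W-\rho E_t)]$. This function is convex and at most $F_\rho$, and $G_t$ is conditionally unbiased for $\nabla f_t(W_t)$. Therefore

$$\frac1T\sum_{t=1}^T\mathbb Ef_t(W_t)\le F_\rho(W^\circ)+3r_0\sqrt m\,\bar GT^{-1/p'}.\tag{11}$$

**Bound for the lag.** Each step has expected length at most $r_0\bar G/\mu=r_0\sqrt m\,T^{-1/p}$. So the expected distance from $W_t$ to the point where $E_t$ was computed is at most $d_T=r_0\sqrt m\,T^{-1/(2p)}$.

Convexity gives $S^-=0$. Both $S(W)$ and $\langle E_t,\nabla^2f(W)E_t\rangle$ are $L_H$-Lipschitz in $W$, so Theorem 2 implies

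$$\mathbb E\langle E_t,\nabla^2f(W_t)E_t\rangle\ge\tfrac13\mathbb ES(W_t)-s-\tfrac43L_Hd_T.$$

Expanding $f_t(W_t)$ to second order then gives

$$\mathbb E\big[f(W_t)+\Sigma(W_t)/3\big]\le\mathbb Ef_t(W_t)+\omega+\tfrac12\rho^2s+\tfrac23\rho^2L_Hd_T.\tag{12}$$

**Closing argument.** Apply (10) at each $W_t$, substitute (12), average over $t$, and use (11). The Taylor errors add up to $6\omega=L_H\rho^3$. Since $F_\rho$ is convex, $F_\rho(\overline W)\le T^{-1}\sum_tF_\rho(W_t)$, and the theorem follows. ∎
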